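# The coverage error of fixed-b confidence intervals for reversible Markov chains with finite asymptotic variance

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a reversible ergodic Markov chain, Atchadé showed that the fixed-b confidence interval for $\pi(h)$ is asymptotically valid as soon as the asymptotic variance is finite and positive. We determine its accuracy under this hypothesis alone. For a fixed level, a positive definite window whose derivative has bounded variation, and $\pi$-almost every starting point, the coverage error $\Delta_n$ satisfies $\sum_n\Delta_n/n<\infty$. In particular, $\Delta_n=o(1/\log n)$ outside a set of logarithmic density zero. Examples with $\pm1$-valued $h$ show that the series bound is sharp. We also show that classical intervals cannot achieve it. For every variance estimator that is computed from the values $h(X_i)$ and is consistent for finite reversible chains, there is a reversible chain with asymptotic variance at most 3 for which the series of the Gaussian interval diverges.

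**Keywords:** confidence interval; coverage error; fixed-b asymptotics; lower bounds; MCMC; regeneration; reversible Markov chains

## 1. Introduction

The accuracy of a Markov chain Monte Carlo (MCMC) confidence interval is usually studied under a mixing rate and higher moments. Atchadé (2016) showed that, for reversible chains, neither is needed for validity. If the chain is ergodic and $0<\sigma_P^2(h)<\infty$, the fixed-b interval of Kiefer, Vogelsang and Bunzel (2000) has the correct limiting coverage. That theorem gives no rate. The same paper suggests that fixed-b intervals converge faster than classical ones, on the evidence of a bound for geometrically ergodic chains. Here we find how far the theorem can be strengthened with no further assumption on the chain, and we prove a worst-case form of the suggestion in the same generality.

Let $\Delta_n$ be the absolute coverage error of the fixed-b interval after $n$ steps, at a fixed level. We use a class of windows that contains the Bartlett, Parzen and quadratic windows. Theorem 2.1 shows that, from $\pi$-almost every starting point,
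$$\sum_{n\ge1}\frac{\Delta_n}{n}<\infty. \tag{1.1}$$
Theorem 2.2 is the matching lower bound: on a fixed geometric sequence of ranges of $n$, the undercoverage can eventually exceed any prescribed summable sequence. Thus $\Delta_n=o(1/\log n)$ for most $n$ on the logarithmic scale, and no higher power of $\log n$ can replace the first.

The total weight $\sum 1/n$ of the run lengths with error at least $\varepsilon$ counts, up to a constant, the doublings of the run during which the interval is off by $\varepsilon$. By (1.1), this weight is $o(1/\varepsilon)$. Theorem 2.4 shows that no bound of this kind holds for a Gaussian interval based on a consistent variance estimator computed from $h(X_1),\dots,h(X_n)$. Whatever the estimator, there is one reversible chain with finite asymptotic variance on which the weight exceeds any prescribed function of $1/\varepsilon$. In this sense the inconsistency of the fixed-b estimator is necessary for (1.1).

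The model for (1.1) is a theorem of Friedman, Katz and Koopmans (1966) on i.i.d. sums normalized by their truncated variance; see also Heyde (1973). With the true variance as normalization, an extra logarithmic moment is needed (Heyde, 1967). For dependent data, the rates we know of need much more than a finite asymptotic variance:

- Jansson (2004), Sun, Phillips and Jin (2008) and Zhang and Shao (2013) treat fixed-b statistics of Gaussian series.
- He and Lam (2021) treat batching under Cramér and higher moment conditions.
- Jirak and Wu (2026) treat Studentized sums under at least three moments and weighted summability of dependence coefficients.

By contrast, for reversible ergodic chains and $h\in L^2(\pi)$, finiteness of $\sigma_P^2(h)$ is necessary even for a $\sqrt n$-central limit theorem (Brown, Rosenthal and Zhou, 2026).

The contiguity idea behind Theorem 2.4 comes from Müller (2007), who showed that consistent long-run variance estimators are not robust over the class of processes obeying an invariance principle. Jirak and Wu (2026) give polynomial minimax lower bounds for arbitrary denominators, with a process that depends on $n$. They also give a single Gaussian process on which Bartlett estimators with deterministic bandwidths converge logarithmically slowly along a subsequence. Theorem 2.4 applies to any consistent estimator based on the observed values, uses one reversible chain for all $n$, and allows arbitrarily slow convergence.

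Section 2 states the results and Section 3 proves them. A Gaussian smoothing lemma is proved in the Appendix.

### 1.1. Notation

The state space $(\mathsf X,\mathcal B)$ is countably generated. We write $\mathbb P_x$ and $\mathbb P_\nu$ for the law of the chain started at $x$ or from $\nu$, and $\|\mu\|_{\rm tv}=\sup_{|f|\le1}|\mu(f)|$. The relation $a\lesssim b$ means $a\le Cb$ with $C$ independent of $n$. The logarithmic density of $E\subset\mathbb N$ is the limit of $(\log N)^{-1}\sum_{n\in E,\,n\le N}1/n$. The lower logarithmic density is the corresponding lower limit.

## 2. Coverage error for reversible Markov chains

Let $P$ be a Markov kernel, reversible with respect to a probability $\pi$.

**A1.** $\|P^n(x,\cdot)-\pi\|_{\rm tv}\to0$ for $\pi$-almost every $x$.

For $h\in L^2(\pi)$, let $\hat\pi_n(h)=n^{-1}\sum_{k\le n}h(X_k)$ and $\sigma_P^2(h)=\lim_n n\operatorname{Var}_\pi\hat\pi_n(h)$. The fixed-b estimator with window $w$ is
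$$\sigma_n^2=\frac1n\sum_{k,l=1}^n w\Big(\frac{k-l}n\Big)\big(h(X_k)-\hat\pi_n(h)\big)\big(h(X_l)-\hat\pi_n(h)\big).$$
Put $\bar w(s)=\int_0^1w(s-s')\,ds'$ and $\phi(s,s')=w(s-s')-\bar w(s)-\bar w(s')+\int_0^1\bar w$.

**A2.** The function $w:[-1,1]\to\mathbb R$ is even and absolutely continuous, and $w'$ has bounded variation. The kernel $\phi$ is positive semidefinite on $[0,1]^2$ and is not identically zero.

The smoothness requirement replaces the $C^2$ condition of Atchadé (2016). All three windows used there satisfy A2, namely $1-u^2$, the Parzen window and the Bartlett window $1-|u|$.

Let $\{\lambda_i,i\in\mathsf I\}$ be the positive eigenvalues of $\phi$, and let $Z_0,Z_1,\dots$ be independent standard normal variables. Fix $\alpha\in(0,1)$ and define $t>0$ by
$$\mathbb P\Big(Z_0^2\le t^2\sum_{i\in\mathsf I}\lambda_iZ_i^2\Big)=1-\alpha.$$
The coverage probability and the coverage error of the fixed-b interval are
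$$p_n(x)=\mathbb P_x\big(|\hat\pi_n(h)-\pi(h)|\le t\sigma_n/\sqrt n\big),\qquad \Delta_n(x)=|p_n(x)-(1-\alpha)|.$$

### 2.1. A series bound

**Theorem 2.1.** *Assume A1–A2, $h\in L^2(\pi)$ and $0<\sigma_P^2(h)<\infty$. Then $\sum_{n\ge1}\Delta_n(x)/n<\infty$ for $\pi$-almost every $x$.*

*Proof.* See Section 3.1. ∎

*Remark.* For an irreducible chain on a countable space, the theorem covers every starting state. We claim no uniformity in $x$ or in $\alpha$.

### 2.2. Sharpness of the series bound

A *binary example* consists of an irreducible, aperiodic, positive recurrent, reversible chain on a finite or countable set, a starting state, and a function $h$ with values $\pm1$ such that $\pi(h)=0$ and $1\le\sigma_P^2(h)\le3$. Theorem 2.1 applies to every binary example.

**Theorem 2.2.** *Assume A2. There are $u_0>0$ and an integer $L>2$, depending only on $w$ and $\alpha$, with the following property. For every summable sequence $\varepsilon_k>0$ there is a binary example in which, for all large $k$,*
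$$p_n\le1-\alpha-\varepsilon_k\qquad\text{whenever }u_0L^k\le n\le2u_0L^k. \tag{2.1}$$

*Proof.* See Section 3.2. ∎

By Theorem 2.1, summability of $\{\varepsilon_k\}$ is also necessary for (2.1). A summable sequence can tend to zero arbitrarily slowly along a subsequence, so no rate holds for every $n$. For most $n$ the answer is as follows.

**Corollary 2.3.** *Assume A2.*

*(i) Under the assumptions of Theorem 2.1, for $\pi$-almost every $x$, $\Delta_n(x)\log n\to0$ outside a set of logarithmic density zero.*

*(ii) Let $r_n>0$ be nonincreasing. There is a binary example in which $\{n:\Delta_n\ge r_n\}$ has positive lower logarithmic density if and only if $\sum r_n/n<\infty$.*

*Proof.* Kronecker's lemma gives $(\log N)^{-1}\sum_{n\le N}(\Delta_n\log n)/n\to0$, which implies (i).

If $\sum r_n/n<\infty$, then $\varepsilon_k=r_{\lceil u_0L^k\rceil}$ is summable. The run lengths in (2.1) have logarithmic density $\log2/\log L$. Conversely, suppose that $E=\{n:\Delta_n\ge r_n\}$ has positive lower logarithmic density. Summation by parts gives $\sum_n r_n/n\lesssim1+\sum_{n\in E}r_n/n$, and the right side is finite by Theorem 2.1. ∎

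### 2.3. Intervals based on a consistent estimator

Let $\hat\sigma_n\ge0$ be any function of $(h(X_1),\dots,h(X_n))$. Let $z$ be the $(1-\alpha/2)$-quantile of the standard normal law, and let $\hat p_n$ be the coverage probability of $\hat\pi_n(h)\pm z\hat\sigma_n/\sqrt n$.

**Theorem 2.4.** *Suppose that $\hat\sigma_n\to\sigma_P(h)$ in probability in every binary example with a finite state space. Then, for every nonincreasing $\Xi:(0,1)\to(0,\infty)$, there is a binary example in which*
$$\sum_{n:\ \hat p_n\le1-\alpha-\varepsilon}\frac1n\ \ge\ \Xi(\varepsilon)\qquad\text{for all small }\varepsilon>0.$$
*In particular, there is a binary example with $\sum_n|\hat p_n-(1-\alpha)|/n=\infty$.*

*Proof.* See Section 3.3. ∎

*Remark.* The hypothesis holds for batch means and lag-window estimators under the usual bandwidth conditions (Flegal and Jones, 2010). Data-driven tuning is allowed, as are critical values that converge to $z$. The theorem does not cover estimators that use the states themselves, such as regenerative estimators.

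## 3. Proofs

### 3.1. Proof of Theorem 2.1

We may assume $\pi(h)=0$. We first express coverage as membership of a cone in a Hilbert space.

By Mercer's theorem, $\phi(s,s')=\sum_{i\in\mathsf I}\lambda_i\Psi_i(s)\Psi_i(s')$ uniformly, with $\Psi_i$ continuous and orthonormal. Since $\int\phi(s,s')ds'=0$, these functions are orthogonal to $\Psi_0\equiv1$. Put $\lambda_0=1$. Let $\mathbb H$ have orthonormal basis $\{e_0,e_i:i\in\mathsf I\}$, and write $y=y_0e_0+y'$ with $y'\perp e_0$. Define
$$a(s)=\sum_{i\ge0}\sqrt{\lambda_i}\,\Psi_i(s)e_i,\qquad Z=\sum_{i\ge0}\sqrt{\lambda_i}\,Z_ie_i,\qquad \mathsf A=\{y:|y_0|\le t\|y'\|\}.$$
Then $\mathbb P(Z\in\mathsf A)=1-\alpha$, and $Z$ has the law of $\int_0^1a\,dB$ for a Brownian motion $B$.

For a real sequence $S$ with $S_0=0$, set
$$\Lambda_n(S)=\frac1{\sqrt n}\sum_{k=1}^na_k(S_k-S_{k-1}),\qquad a_k=a(k/n)-\frac1n\sum_{l=1}^na(l/n)+e_0.$$
If $S_k=\sum_{i\le k}h(X_i)$, then $y=\Lambda_n(S)$ has $y_0=\sqrt n\,\hat\pi_n(h)$ and $\|y'\|=\sigma_n$. So the interval covers exactly when $\Lambda_n(S)\in\mathsf A$.

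We have $\int a=e_0$ and $\|a(s)-a(s')\|^2=2(w(0)-w(s-s'))\lesssim|s-s'|$. Hence $\|a_k-a(k/n)\|\lesssim n^{-1/2}$. The differences $\dot a_k=a_{k+1}-a_k$ are orthogonal to $e_0$, and
$$\|a_k\|\lesssim1,\quad \|a_k-a_l\|^2\lesssim\frac{|k-l|}n,\quad|\langle a_l,\dot a_k\rangle|\lesssim\frac1n,\quad\sum_l|\langle\dot a_l,\dot a_k\rangle|\lesssim\frac1n. \tag{3.1}$$
The third bound holds because $\phi$ is Lipschitz. The fourth holds because $-\langle\dot a_l,\dot a_k\rangle$ is the second difference of $w$ at $(k-l)/n$ with step $1/n$, and $w'$ has bounded variation.

By Schur's test, $\|\sum s_k\dot a_k\|^2\lesssim n^{-1}\sum s_k^2$. Since $\sqrt n\Lambda_n(S)=a_nS_n-\sum_{k<n}\dot a_kS_k$, we get
$$\|\Lambda_n(S)\|^2\lesssim\frac{S_n^2}n+\frac1{n^2}\sum_{k<n}S_k^2,\qquad|\langle\Lambda_n(S),\dot a_k\rangle|\lesssim\frac{\max_{l\le n}|S_l|}{n^{3/2}}. \tag{3.2}$$

Below, $g_0,g_1,\dots$ are independent standard normal variables. For a *profile* $\rho\in[0,\infty)^n$, put
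$$\Gamma_\rho=n^{-1/2}\sum_{k=1}^n\sqrt{\rho_k}\,g_ka_k,\qquad F_\rho(y)=\mathbb P(y+\Gamma_\rho\in\mathsf A).$$
Given an integer $r$, let $I_l=\{k:(l-1)n/r<k\le ln/r\}$ for $1\le l\le r$. Call $\rho$ *$\kappa$-regular* if $\max_k\rho_k\le1/\kappa$ and $\sum_{k\in I_l}\rho_k\ge\kappa n$ for every $l$.

**Lemma 3.1.** *There is $r=r(w,t)$ such that the following hold for all $n\ge r$, all $\kappa$-regular $\rho$ and all $y\in\mathbb H$, with constants depending only on $w,t,\kappa$.*

*(i) $F_\rho$ has bounded continuous derivatives of orders one, two and three.*

*(ii) $|\nabla F_\rho(y)\cdot\dot a_k|\lesssim|\langle y,\dot a_k\rangle|+(1+\|y\|)/n$.*

*(iii) $\mathbb P(\operatorname{dist}(y+\Gamma_\rho,\partial\mathsf A)\le u)\lesssim u$ for $u>0$.*

*Statements (i) and (iii) also hold with $Z$ in place of $\Gamma_\rho$.*

*Proof.* See the Appendix. ∎

We use (iii) as follows. Suppose $\mathbb P(\operatorname{dist}(\tilde Y,\partial\mathsf A)\le u)\lesssim u+\delta$ for all $u>0$. Chebyshev's inequality and optimization in $u$ give
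$$|\mathbb P(Y\in\mathsf A)-\mathbb P(\tilde Y\in\mathsf A)|\lesssim\delta+(\mathbb E\|Y-\tilde Y\|^2)^{1/3}. \tag{3.3}$$

**Lemma 3.2.** *Suppose that, given a $\sigma$-algebra $\mathcal G$, the variables $\vartheta_k$ are independent, centered, at most two-valued and bounded by a constant $K$, with variances $c_k^2$. On an extension of the space there are independent standard normal $g_k$, independent of $\mathcal G$, such that $\mathbb E(\sum_{i\le k}(\vartheta_i-c_ig_i))^2\le C_K\sqrt k$ for all $k$.*

*Proof.* Condition on $\mathcal G$ and use Skorokhod's embedding by successive exit times of intervals. It gives $\sum_{i\le k}\vartheta_i=B(\Theta_k)$, where the increments of $\Theta_k$ are independent, with means $c_i^2$ and bounded variances. Define $g_i$ by $\sum_{i\le k}c_ig_i=B(\sum_{i\le k}c_i^2)$, using a fresh normal variable when $c_i=0$. The mean square in question equals $\mathbb E|\Theta_k-\sum_{i\le k}c_i^2|\le C_K\sqrt k$. ∎

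Errors that are polynomially small in $n$ do not affect (1.1). We can therefore replace a bounded part of the chain's randomness by Gaussian noise, which smooths the indicator of $\mathsf A$. Proposition 3.3 handles the remaining part, which has only two moments. Section 3.1.2 verifies its hypotheses for reversible chains.

#### 3.1.1. A coverage bound for regenerative sums

Let $\{\mathcal G_j,j\ge-1\}$ be a filtration with $\mathcal G_{-1}$ trivial, and let $0=T_{-1}\le T_0<T_1<\cdots$ be integer random times. Let $\{R_k\}$ and $\{c_k\}$ be real random sequences with $R_0=0$. Assume that $T_j$ and $(R_k,c_k)_{k\le T_j}$ are $\mathcal G_j$-measurable. *Cycle $j$* is the interval $(T_{j-1},T_j]$, and we put
$$\tau_j=T_j-T_{j-1},\qquad\xi_j=R_{T_j}-R_{T_{j-1}},\qquad v_j=\sum_{T_{j-1}<k\le T_j}c_k^2,$$
$$\zeta_j=\sqrt{\tau_j}+\max_{T_{j-1}\le k\le T_j}|R_k-R_{T_{j-1}}|.$$

**R1.** The vectors $(\tau_j,\xi_j,v_j,\zeta_j)$, $j\ge1$, have a common law. The $j$th is independent of $\mathcal G_{j-2}\vee\sigma(T_{j-1})$, and $\mathbb E(\xi_j\mid\mathcal G_{j-1})=0$.

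**R2.** For some $K\ge1$, we have $0\le c_k\le K$, $\mathbb E\zeta_1^2\le K$ and $\mathbb P(v_1\ge1/K)\ge1/K$.

Let $\tilde S_k=R_k+\sum_{i\le k}c_ig_i$, with $\{g_i\}$ independent of $\mathcal G_\infty$. Set
$$x_j=\zeta_j/\sqrt n,\qquad \ell_n=n\,\mathbb E\min(x_1,x_1^3)+\mathbb E\min(1,x_0).$$

**Proposition 3.3.** *Assume A2 and R1–R2. For any random sequence $S$ on the same space with $S_0=0$,*
$$|\mathbb P(\Lambda_n(S)\in\mathsf A)-(1-\alpha)|\lesssim\ell_n+\big(\mathbb E\|\Lambda_n(S-\tilde S)\|^2\big)^{1/3}+n^{-1/3},$$
*with a constant depending only on $w,t,K$.*

*Proof.* We may take $n$ large in terms of $w,t,K$.

*Step 1: truncation.* Let $\epsilon^2=1/(24r)$ and $\iota_j=\mathbf 1\{x_j\le\epsilon\}$. Define
$$\theta=\frac{\mathbb E\,v_1\iota_1}{\mathbb E\,\tau_1\iota_1},\qquad s^2=\frac{\mathbb E(\xi_1^2+v_1)\iota_1}{\mathbb E\,\tau_1\iota_1}.$$
For large $n$ we have $\mathbb P(\iota_1=0)\le1/(2K)$, so $1/(2K^3)\le\theta\le s^2\le2K+K^2$.

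Call $j\ge0$ *bad* if $\iota_j=0$ or $|\sum_{i=1}^j(v_i-\theta\tau_i)\iota_i|>\epsilon^2\theta n$. Let $\mathcal E$ be the event that some $j\le n$ is bad. The summands with even index are independent and centered, as are those with odd index. Kolmogorov's inequality and $\tau_1\le nx_1^2$ give
$$\mathbb P(\mathcal E)\lesssim\mathbb P(x_0>\epsilon)+n\mathbb P(x_1>\epsilon)+n\mathbb E\,x_1^4\iota_1\lesssim\ell_n.$$
Let $J$ be the first $j\ge0$ that is bad or has $T_j\ge n$. This is a stopping time, and $J\le n$.

*Step 2: interpolation.* Let $F_j$ be the function $F_\rho$ for the profile equal to $c_k^2$ for $k\le T_j$ and to $s^2$ for $k>T_j$. Let $F_j^\circ$ correspond to the same profile set to zero on cycle $j$.

Suppose $0\le j\le J$ and $\iota_j=1$. Then the profile of $F_j^\circ$ is regular. To see this, remove from $I_l$ cycles $0$ and $j$, and the at most two cycles among $1,\dots,j-1$ that straddle its ends. At most $4\epsilon^2n$ points are lost. What remains consists of consecutive complete cycles with indices in $[1,j-1]$, and of points beyond $T_j$. No index below $j$ is bad, so the sum of the profile over $I_l$ is at least
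$$\theta\Big(\frac n{2r}-4\epsilon^2n\Big)-2\epsilon^2\theta n=\frac{\theta n}{4r}.$$
The profiles of $F_j$ and $F_{j-1}$ are bounded and dominate that of $F_j^\circ$. Thus Lemma 3.1 applies to all three functions, with $\kappa$ depending only on $r$ and $K$.

Put $y_j=\Lambda_n(R_{\cdot\wedge T_j})$ and $\Pi_j=F_j(y_j)$. Off $\mathcal E$ we have $\Pi_J=\mathbb P(\Lambda_n(\tilde S)\in\mathsf A\mid\mathcal G_\infty)$, and the profile $(c_k^2)$ is regular. Hence (3.3) applies to $\tilde Y=\Lambda_n(\tilde S)$ with $\delta=\mathbb P(\mathcal E)$.

Since $\mathsf A$ is a cone, $\Pi_{-1}=\mathbb P(\Gamma_{(1,\dots,1)}\in\mathsf A)$ *whatever the value of $s$*. We can couple $\Gamma_{(1,\dots,1)}$ and $Z=\int a\,dB$ with mean square distance $O(1/n)$. So (3.3) gives $|\Pi_{-1}-(1-\alpha)|\lesssim n^{-1/3}$.

An index $j\le J$ with $\iota_j=0$ can only be $J$ itself, and then $\mathcal E$ occurs. It therefore remains to show that
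$$\Big|\sum_{j=0}^n\mathbb E\big[\mathbf 1\{j\le J\}\iota_j(\Pi_j-\Pi_{j-1})\big]\Big|\lesssim\ell_n+\frac1n. \tag{3.4}$$

*Step 3: one cycle.* Let $j\le J$ and $\iota_j=1$. The functions $F_j$ and $F_{j-1}$ are convolutions of $F_j^\circ$ with centered Gaussian laws. Their covariances are $n^{-1}\sum c_k^2\,a_k\otimes a_k$ and $n^{-1}\sum s^2a_k\otimes a_k$, where the sums run over $k\le n$ in cycle $j$. Both have trace $O(x_j^2)$. By Lemma 3.1(i), for $i\in\{j-1,j\}$, uniformly on $\mathbb H$,
$$|F_i-F_j^\circ|+\|\nabla F_i-\nabla F_j^\circ\|\lesssim x_j^2,\qquad\|\nabla^2F_i-\nabla^2F_j^\circ\|\lesssim x_j. \tag{3.5}$$
Also $\|y_j-y_{j-1}\|\lesssim x_j$ by (3.2). Hence $|\Pi_j-\Pi_{j-1}|\lesssim x_j$, which disposes of $j=0$ in (3.4).

Now let $j\ge1$ and $T_j\le n$. Summation by parts gives
$$y_j-y_{j-1}=\frac{\xi_j}{\sqrt n}\,a_{T_{j-1}+1}+\varrho_j,\qquad\varrho_j=\frac1{\sqrt n}\sum_{T_{j-1}<k<T_j}(R_{T_j}-R_k)\dot a_k.$$
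Let $M_j=n^{-1/2}\max_{k\le T_j}|R_k|$. By (3.1), (3.2) and Lemma 3.1(ii),
$$\|\varrho_j\|\lesssim x_j^2,\qquad|\nabla F_j^\circ(y_{j-1})\cdot\varrho_j|\lesssim(1+M_{j-1})x_j^3.$$
For $0\le j<J$ define
$$\gamma_j=\nabla F_j(y_j)\cdot a_{T_j+1},\qquad\beta_j=\tfrac12\nabla^2F_j(y_j)\cdot(a_{T_j+1},a_{T_j+1}),$$
and put $\gamma_j=\beta_j=0$ for $j\ge J$. These variables are bounded and $\mathcal G_j$-measurable.

Expand $F_j^\circ$ to second order at $y_{j-1}$ in both convolutions. Use (3.5), and the bound $\|a_k-a_{T_{j-1}+1}\|\lesssim x_j$ on cycle $j$. This gives
$$\Pi_j-\Pi_{j-1}=\gamma_{j-1}\frac{\xi_j}{\sqrt n}+\beta_{j-1}\frac{\xi_j^2+v_j-s^2\tau_j}n+O\big((1+M_{j-1})x_j^3+x_j\mathbf 1\{T_{j-1}<n<T_j\}\big). \tag{3.6}$$
With the last error term included, (3.6) also holds when $T_j>n$, since the left side and the two main terms are then $O(x_j)$.

*Step 4: summation.* On $\{j\le J\}$ we have $M_{j-1}\le2\epsilon+n^{-1/2}\max_{i\le j-2}|\xi_1+\dots+\xi_i|$. The right side is independent of $x_j$ and has bounded mean by Doob's inequality. So the first error term in (3.6) contributes $O(n\mathbb E\,x_1^3\iota_1)=O(\ell_n)$ to (3.4).

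For the second error term, use the independence of $(\tau_j,\zeta_j)$ and $T_{j-1}$, together with $\sum_{j\ge1}\mathbb P(T_{j-1}=k)\le1$. Its contribution is at most a constant times
$$\sum_{k<n}\mathbb E\,x_1\iota_1\mathbf 1\{\tau_1>n-k\}\le\mathbb E\,x_1\tau_1\iota_1\le\ell_n.$$

By R1, $\mathbb E\,\gamma_{j-1}\xi_j\iota_j=-\mathbb E\,\gamma_{j-1}\xi_j(1-\iota_j)$. So the linear terms contribute $O(n\mathbb E\,x_1(1-\iota_1))=O(\ell_n)$.

Finally, let $\omega_j=\iota_j(\xi_j^2+v_j-s^2\tau_j)/n$. This variable is centered by the choice of $s$, is independent of $\mathcal G_{j-2}$, and satisfies $|\omega_j|\lesssim x_j^2\iota_j$. Therefore
$$\sum_{j=1}^n\mathbb E\,\beta_{j-1}\omega_j=O(1/n)+\sum_{j=1}^{n-1}\mathbb E(\beta_j-\beta_{j-1})\omega_{j+1}.$$
By (3.1), (3.5) and Lemma 3.1(i), $|\beta_j-\beta_{j-1}|\lesssim x_j\iota_j+\mathbf 1\{J=j\}$. Hölder's inequality bounds the contribution of $x_j\iota_j$ by $O(n\mathbb E\,x_1^3\iota_1)$. For the indicator,
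$$\sum_{j\ge1}\mathbf 1\{J=j\}|\omega_{j+1}|\lesssim\mathbf 1_{\mathcal E}+\sum_{j\ge1}\mathbf 1\{T_{j-1}<n\le T_j\}x_{j+1}^2.$$
By R1, the right side has mean at most $\mathbb P(\mathcal E)+K/n$. This proves (3.4). ∎

#### 3.1.2. Regeneration for reversible chains

Now let $S_k=\sum_{i\le k}h(X_i)$, under the assumptions of Theorem 2.1. We use two results of Kipnis and Varadhan (1986); see also Atchadé (2016, Lemma 3.1).

- Under $\mathbb P_\pi$, $S_n/\sqrt n$ converges weakly to $\mathbf N(0,\sigma_P^2(h))$.
- Let $U_\epsilon=(1+\epsilon-P)^{-1}h$. As $\epsilon\to0$, we have $\sqrt\epsilon\,U_\epsilon\to0$ in $L^2(\pi)$, and $U_\epsilon(y)-PU_\epsilon(x)$ converges in $L^2(\pi(dx)P(x,dy))$ to a function $G$ with $\int G(x,y)P(x,dy)=0$ almost everywhere.

The measure $\pi(dx)P(x,dy)$ is symmetric, and $(1-P)U_\epsilon\to h$. Hence, almost everywhere,
$$G(x,y)+G(y,x)=h(x)+h(y). \tag{3.7}$$
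This is the forward–backward decomposition of Lyons and Zheng (1988), in the form also used by Brown, Rosenthal and Zhou (2026).

**Lemma 3.4.** *For all large $m$, $S_m$ is not $\mathbb P_\pi$-almost surely equal to a function of $(X_0,X_m)$.*

*Proof.* By A1, fix $l$ with $\int\|P^l(x,\cdot)-\pi\|_{\rm tv}\pi(dx)\le1/4$. Let $Y=\operatorname{sign}S_m$ and $\tilde Y=\operatorname{sign}(S_{m-l}-S_l)$. By the central limit theorem, $\mathbb E_\pi Y\tilde Y\to1$ and $\mathbb E_\pi\tilde Y\to0$ as $m\to\infty$.

Given $X_l,\dots,X_{m-l}$, the pair $(X_0,X_m)$ has law $P^l(X_l,\cdot)\otimes P^l(X_{m-l},\cdot)$. If $Y$ is a function of this pair, replacing that law by $\pi\otimes\pi$ shows that $|\mathbb E_\pi Y\tilde Y|\le|\mathbb E_\pi\tilde Y|+1/2$. This is impossible for large $m$. ∎

By A1, $P$ is $\pi$-irreducible on an absorbing set of full measure. Therefore
$$P^m(x,\cdot)\ge\epsilon_0\mathbf 1_C(x)\nu$$
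for some $m$, some $\epsilon_0>0$, a set $C$ with $\pi(C)>0$ and a probability $\nu\ll\pi$ (Meyn and Tweedie, 2009, Theorem 5.2.2). Such a bound persists for every larger $m$, with a different $\nu$. We choose $m$ so that Lemma 3.4 also applies.

Write $\hat X_k=X_{km}$. Let $\psi(x,y)$ be a jointly measurable density of $\epsilon_0\mathbf 1_C(x)\nu(dy)$ with respect to $P^m(x,dy)$. Following Mykland, Tierney and Yu (1995), we use independent uniform variables to attach to block $k$ a mark $\chi_k\in\{0,1\}$ with conditional mean $\psi(\hat X_{k-1},\hat X_k)$.

Let $N_0<N_1<\cdots$ be the indices $k\ge1$ with $\chi_k=1$. By ergodicity they are finite from almost every starting point. The state $V_j=\hat X_{N_j}$ has law $\nu$. It is independent of $N_j$ and the blocks before block $N_j$, taken jointly.

Consider the two-sided stationary version of the marked chain, and let $p=\mathbb P_\pi(\chi_0=1)>0$. Given $\chi_0=1$, the future has law $\mathbb P_\nu$, and the cycles between marks form a stationary sequence. We use Kac's formula: for a nonnegative or integrable sequence $f_k$ that is jointly stationary with the marks,
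$$\mathbb E_\pi\Big[\chi_0\sum_{k=1}^{N_0}f_k\Big]=\mathbb E_\pi f_1. \tag{3.8}$$
Define the block sums
$$\eta_k=\frac12\sum_{i=(k-1)m+1}^{km}\big(h(X_{i-1})+h(X_i)\big).$$

**Lemma 3.5.** $\mathbb E_\nu\max_{k\le N_0}(\eta_1+\dots+\eta_k)^2<\infty$.

*Proof.* By (3.7), $2\eta_k=D_k+D_k^*$, where $D_k$ and $D_k^*$ are the sums over block $k$ of $G(X_{i-1},X_i)$ and $G(X_i,X_{i-1})$. The $D_k$ are square integrable martingale differences, and $N_0$ is a stopping time. Doob's inequality and (3.8) give
$$\mathbb E_\pi\Big[\chi_0\max_{k\le N_0}(D_1+\dots+D_k)^2\Big]\le4\,\mathbb E_\pi\Big[\chi_0\sum_{k=1}^{N_0}D_k^2\Big]=4\,\mathbb E_\pi D_1^2.$$

By reversibility, $D_{-1}^*,D_{-2}^*,\dots$ are martingale differences in reversed time. The last marked index $N_-<0$ is a stopping time in that direction. The same argument gives
$$\mathbb E_\pi\Big[\chi_0\max_{N_-\le k<0}(D_k^*+\dots+D_{-1}^*)^2\Big]\le4\,\mathbb E_\pi(D_1^*)^2.$$
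Also $D_0^*\in L^2$. So, given $\chi_0=1$, the oscillation of the partial sums of $D^*$ over the cycle $(N_-,0]$ is square integrable. It has the same law as the oscillation over $(0,N_0]$, and the lemma follows. ∎

*End of the proof of Theorem 2.1.* We extract random signs from the block sums, in the spirit of the Bernoulli part decomposition of McDonald (1979). Given $\hat X$ and the marks, the $\eta_k$ are independent. Let $\eta_k'$ be conditionally independent copies. Put $\hat c_k=|\eta_k-\eta_k'|/2$ if this is at most $K_0$, and $\hat c_k=0$ otherwise. By Lemma 3.4, we can choose $K_0$ with $\mathbb P_\pi(\hat c_1>0)>0$. Set
$$\vartheta_k=\hat c_k\operatorname{sign}(\eta_k-\eta_k'),\qquad\eta_k^\circ=\eta_k-\vartheta_k.$$

Let $\mathcal G_j$ be generated by $N_j$ and $(\hat X_k,\chi_k,\eta_k^\circ,\hat c_k)_{k\le N_j}$. When $\hat c_k>0$, both $\hat c_k$ and $\eta_k^\circ$ are symmetric functions of $(\eta_k,\eta_k')$. Hence, given $\mathcal G_\infty$, the $\vartheta_k$ are independent and uniform on $\{\pm\hat c_k\}$. By the conditional Jensen inequality, Lemma 3.5 holds with $\eta^\circ$ in place of $\eta$.

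Let $f(v)=\mathbb E_v\sum_{k=1}^{N_0}\eta_k^\circ$. Then $f\in L^2(\nu)$, and $\nu(f)=0$ by (3.8). Put $T_j=mN_j$. Let $c_{km}=\hat c_k$, and let $c_i=0$ when $m$ does not divide $i$. Put $R_i=0$ for $i<m$, and
$$R_i=\sum_{l=1}^k\eta_l^\circ+\chi_kf(\hat X_k)\qquad\text{for }km\le i<(k+1)m,\ k\ge1.$$
For $j\ge1$,
$$\xi_j=\sum_{N_{j-1}<k\le N_j}\eta_k^\circ+f(V_j)-f(V_{j-1}),$$
which has conditional mean zero given $\mathcal G_{j-1}$. The rest of R1 follows from the strong Markov property and the independence property of $V_{j-1}$. Condition R2 follows from Lemma 3.5 and (3.8), which gives $\mathbb E\tau_1=m/p$ and $\mathbb Ev_1>0$. The law of $\zeta_1$ and the constant $K$ do not depend on $x$.

Next we show that $\mathbb E_x\zeta_0<\infty$ for almost every $x$. Let $\varphi(x)=\mathbb E_x\sum_{k=1}^{N_0}(1+|\eta_k^\circ|)$. By (3.8),
$$\nu(\varphi)<\infty\qquad\text{and}\qquad\pi=p\sum_{l\ge0}\mathbb P_\nu(N_0>l,\hat X_l\in\cdot).$$
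The Markov property gives $\mathbb E_\nu[\mathbf 1\{N_0>l\}\varphi(\hat X_l)]\le\nu(\varphi)$ for each $l$. So $\varphi<\infty$ $\pi$-almost everywhere, and $\mathbb E_x\zeta_0\le\sqrt m\,\varphi(x)+\nu(|f|)$. For such $x$, splitting the sum at $n=\zeta_1^2$ gives
$$\sum_n\frac{\ell_n}n\lesssim\mathbb E\sum_n\min\Big(\frac{\zeta_1}{n^{1/2}},\frac{\zeta_1^3}{n^{3/2}}\Big)+\mathbb E_x\zeta_0\lesssim\mathbb E\zeta_1^2+\mathbb E_x\zeta_0<\infty.$$

Finally, couple the $\vartheta_k$ with normal variables $g_{km}$ by Lemma 3.2. For $km\le i<(k+1)m$ and $k\ge1$,
$$S_i-\tilde S_i=(S_i-S_{km})+\tfrac12\big(h(X_{km})-h(X_0)\big)-\chi_kf(\hat X_k)+\sum_{l\le k}(\vartheta_l-\hat c_lg_{lm}).$$
Thus $\mathbb E_\pi(S_i-\tilde S_i)^2\lesssim\sqrt i$. By (3.2) and Jensen's inequality,
$$\int\sum_n\frac1n\big(\mathbb E_x\|\Lambda_n(S-\tilde S)\|^2\big)^{1/3}\pi(dx)\lesssim\sum_nn^{-7/6}<\infty.$$
For almost every $x$, all three terms in Proposition 3.3 are therefore summable against $1/n$. ∎

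### 3.2. Proof of Theorem 2.2

Both lower bounds use the following construction. Let $\{Y_i\}$ be a reversible chain on a countable set, with kernel $Q$ and invariant law $\pi_Y$. Let $\mu$ be a function on that set with $|\mu|\le1/2$ and $\pi_Y(\mu)=0$. With $U_i$ independent and uniform on $[-1,1]$, put
$$H_i=\operatorname{sign}(U_i+\mu(Y_i)),\qquad X_i=(Y_i,H_i),\qquad h(X_i)=H_i.$$
The chain $X$ has kernel $Q(y,y')(1+s'\mu(y'))/2$, and it is reversible for $\pi_Y(y)(1+s\mu(y))/2$. At nonzero lags, $H_i$ and $\mu(Y_i)$ have the same autocovariances.

A *star chain* with parameters $(\delta_j,L_j)$, where $L_j\ge4$ and $\bar\delta=\sum\delta_j\le1$, has states $0$ and $(j,\pm)$ and starts at $0$. It moves from $0$ to each of $(j,\pm)$ with probability $\delta_j/(2L_j)$, and from $(j,\pm)$ to $0$ with probability $1/L_j$. Otherwise it stays where it is. We take $\mu(0)=0$ and $\mu(j,\pm)=\pm L_j^{-1/2}$.

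The pair $(j,\pm)$ has stationary mass $\delta_j/(1+\bar\delta)$. The restriction of $\mu$ to this pair is an eigenfunction with eigenvalue $1-1/L_j$. So
$$\sigma_P^2(h)=1+2\sum_j\frac{\delta_j}{1+\bar\delta}\Big(1-\frac1{L_j}\Big)\in[1,3], \tag{3.9}$$
and we obtain a binary example.

The next lemma shows that one long sojourn lowers the coverage, for every window and level. Let $F(y)=\mathbb P(y+Z\in\mathsf A)$. Let $\Theta$ be uniform on $[0,1]$, let $E$ be an independent standard exponential variable, and put
$$\Upsilon(u)=\mathbb E\,F\Big(\sqrt u\int_\Theta^{(\Theta+E/u)\wedge1}a(s)\,ds\Big)-(1-\alpha).$$

**Lemma 3.6.** $\lim_{u\downarrow0}\Upsilon(u)/u<0$.

*Proof.* The function $F$ is invariant under a change of sign of any coordinate. So $\nabla F(0)=0$ and $\nabla^2F(0)$ is diagonal. Differentiating the Gaussian density gives
$$\lambda_i\nabla^2F(0)\cdot(e_i,e_i)=m_i,\qquad\text{where }m_i=\mathbb E(Z_i^2-1)\mathbf 1_{\mathsf A}(Z).$$
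We have $m_0<0$, because $\mathbb E(Z_0^2-1)\mathbf 1\{|Z_0|\le c\}<0$ for every $c>0$. For $i\ge1$ we have $m_i\ge0$, because $\mathbf 1_{\mathsf A}(Z)$ is nondecreasing in $|Z_i|$. Since $\mathsf A$ is a cone, $\mathbb EF(\epsilon Z)=F(0)$ for all $\epsilon$, and so $\sum_{i\ge0}m_i=0$.

For $i\ge1$, the function $\Psi_i$ has mean zero and norm one, so $(\int_s^1\Psi_i)^2\le s(1-s)$. Taylor's formula and Lemma 3.1(i) now give
$$\lim_{u\downarrow0}\frac{2\Upsilon(u)}u=\int_0^1\sum_{i\ge0}m_i\Big(\int_s^1\Psi_i\Big)^2ds\le\frac{m_0}3-\frac{m_0}6<0.\qquad∎$$

Fix $u_0\le1/2$ and $c>0$ such that $\Upsilon\le-2c$ on $[u_0,2u_0]$. Let $L\ge100$ and $k_0$ be integers, to be chosen below. Take the star chain with indices $j\ge k_0$ and
$$L_j=L^j,\qquad\delta_j=\frac4{cu_0}\sum_{i\ge1}2^{-|j-i|}\varepsilon_i.$$
Then $1/2\le\delta_{j+1}/\delta_j\le2$, and $\bar\delta\to0$ as $k_0\to\infty$.

We generate $Y$ as follows. At each time $i$, independently, at most one *call* is issued. It has type $j$ with probability $\delta_j/L_j$, and it carries a fair sign and a geometric duration of mean $L_j$. The call starts a sojourn in the corresponding state if $Y_{i-1}=0$, and is ignored otherwise.

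Let $n=uL^k$ with $u\in[u_0,2u_0]$. Let $\mathcal C$ be the event that a call of type at least $k$ is issued by time $n$. The probability of such a call at a given time is $q=(1+O(1/L))\delta_k/L_k$, and
$$\mathbb P(\mathcal C)\ge u_0\delta_k/2. \tag{3.10}$$
In the next two steps, constants depend only on $w$ and $\alpha$.

*Coverage given $\mathcal C^c$.* Up to time $n$, $Y$ is conditionally a star chain with types $j<k$ and parameters $\delta_j/(1-q)$. We apply Proposition 3.3 and Lemma 3.2 to that chain. The $T_j$ are its successive visits to $0$, with $T_0=0$, and
$$R_i=\sum_{l\le i}\mu(Y_l),\qquad\vartheta_i=H_i-\mu(Y_i),\qquad c_i^2=1-\mu(Y_i)^2.$$
The cycles are i.i.d. and $\xi_1$ is symmetric. A cycle of type $j$ and duration $D$ has $\zeta_1\le\sqrt{D+1}+D/\sqrt{L_j}$. Therefore
$$\mathbb E\zeta_1^2\lesssim1,\qquad\mathbb E\zeta_1^3\lesssim1+\sum_{j<k}\delta_j\sqrt{L_j}\lesssim1+\delta_k\sqrt{L_k/L}.$$
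So R2 holds with an absolute constant $K$. Since $\ell_n\le\mathbb E\zeta_1^3/\sqrt n$,
$$|\mathbb P(\Lambda_n(S)\in\mathsf A\mid\mathcal C^c)-(1-\alpha)|\le C_1\big(\delta_kL^{-1/2}+n^{-1/6}\big). \tag{3.11}$$

*Coverage given $\mathcal C$.* Let $I$ be the time of the first call of type at least $k$, and let $D$ be its duration. The conditional law of $I$ is within $O(\delta_k)$ of the uniform law in total variation. The probability that a sojourn of lower type is in progress at time $I-1$ is $O(\bar\delta)$. Hence, outside an event of conditional probability $O(\bar\delta+1/L)$, this call has type $k$, is obeyed, and is the only call of type at least $k$ by time $n$. In that case
$$\Lambda_n(S)=\frac1{\sqrt n}\sum_{i=1}^na_i\operatorname{sign}U_i\ \pm\ \frac{\sqrt u}n\sum_{i=I}^{(I+D-1)\wedge n}a_i\ +\ W_1+W_2.$$

Here $W_1$ is the contribution of $\mu(Y_i)$ during sojourns of lower type. Their signs are independent, so $W_1$ has conditional mean square $O(\bar\delta)$. The term $W_2$ is the contribution of the variables $H_i-\operatorname{sign}U_i-\mu(Y_i)$. Given the calls, these are independent and centered, with variances at most $2|\mu(Y_i)|$. So $W_2$ has conditional mean square $O(L^{-k_0/2})$.

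The first sum is independent of the calls. By Lemma 3.2 and (3.2), it can be coupled with $Z$ with mean square error tending to zero. Along any sequence on which $k\to\infty$ and $u$ converges, the second sum converges in law, given that the call has type $k$, to the argument of $F$ in $\Upsilon(u)$. Since $F$ is even and Lipschitz, (3.3) gives, uniformly in $u\in[u_0,2u_0]$,
$$\mathbb P(\Lambda_n(S)\in\mathsf A\mid\mathcal C)\le1-\alpha-2c+C_2\big(L^{-1}+(\bar\delta+L^{-k_0/2})^{1/3}\big)+o(1). \tag{3.12}$$

*Conclusion.* Choose $L$ so that $C_1L^{-1/2}\le cu_0/8$ and $C_2/L\le c/4$. Then choose $k_0$ so that $\bar\delta\le1$ and the right side of (3.12) is at most $1-\alpha-c$ for all large $k$. Since $\delta_k$ is bounded below by a multiple of $2^{-k}$ and $L^{1/6}>2$, we have $n^{-1/6}=o(\delta_k)$. Combining (3.10)–(3.12), for all large $k$,
$$p_n-(1-\alpha)\le-\frac{cu_0\delta_k}2+\frac{cu_0\delta_k}8+o(\delta_k)\le-\frac{cu_0\delta_k}4\le-\varepsilon_k.\qquad∎$$

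### 3.3. Proof of Theorem 2.4

For $k\ge1$, let $Y^{(k)}$ be independent star chains, each with a single type. We identify their states with $\{0,\pm1\}$. The parameters of $Y^{(k)}$ are $\delta_k=2^{-k}$ and an integer $L_k\ge4^{k+1}$, chosen inductively below. Apply the construction of Section 3.2 to
$$Y=(Y^{(k)})_{k\ge1},\qquad\mu(y)=\sum_kL_k^{-1/2}y^{(k)}.$$

Because $\sum\delta_k<\infty$, both the chain and its product invariant law live on the countable set of finitely supported sequences. On that set the chain is irreducible, aperiodic and reversible. Also $|\mu|\le1/2$.

Let $H^{(k)}$ be the output obtained from the first $k$ components alone, with the same $U_i$, and let $\hat p_n^{(k)}$ be its coverage probability. As in (3.9), its asymptotic variance is
$$s_k^2=1+2\sum_{j\le k}\frac{\delta_j}{1+\delta_j}\Big(1-\frac1{L_j}\Big)\in[1,3].$$
The same formula holds for $k=\infty$. So $H^{(k)}$ comes from a finite binary example, and $H$ comes from a binary example.

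Fix $L_1,\dots,L_{k-1}$, and let $L_k\to\infty$ with $n/L_k\to u\in(0,\infty)$.

*The estimator does not detect the new component.* Given $Y$, both $H^{(k)}$ and $H^{(k-1)}$ have independent coordinates. Their means lie in $[-1/2,1/2]$ and differ by at most $L_k^{-1/2}$. The likelihood ratio of the first $n$ coordinates therefore has second moment at most $(1+4/(3L_k))^n$. By the Cauchy–Schwarz inequality, for every set $B\subset\{\pm1\}^n$,
$$\mathbb P\big(H^{(k)}_{1:n}\in B\big)\le e^{n/L_k}\,\mathbb P\big(H^{(k-1)}_{1:n}\in B\big)^{1/2}.$$
Consistency for $H^{(k-1)}$ then implies that $\hat\sigma_n(H^{(k)}_{1:n})\to s_{k-1}$ in probability.

*The average is affected by it.* Given $Y$, the variables $H_i^{(k)}-H_i^{(k-1)}$ are independent, with means $L_k^{-1/2}Y_i^{(k)}$ and variances at most $2L_k^{-1/2}$. Moreover, $Y^{(k)}$ is independent of $H^{(k-1)}$. Hence
$$\frac1{\sqrt n}\sum_{i\le n}H_i^{(k)}\ \Rightarrow\ s_{k-1}Z_0+V_u,\qquad V_u=\frac1{\sqrt u}\int_0^u\mathcal Y_s\,ds.$$
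Here $\mathcal Y$ is a continuous-time chain started at $0$ and independent of $Z_0$. It jumps from $0$ to each of $\pm1$ at rate $\delta_k/2$, and back at rate $1$.

Combining the two limits, uniformly for $u$ in compact subsets of $(0,\infty)$,
$$\hat p_n^{(k)}\to\mathbb P\big(|s_{k-1}Z_0+V_u|\le zs_{k-1}\big). \tag{3.13}$$
As $u\to\infty$, $V_u$ converges weakly to a centered normal law with variance $2\delta_k/(1+\delta_k)\ge\delta_k$. So the limit of the right side of (3.13) is at most
$$\mathbb P\big(|Z_0|\le z(1+\delta_k/3)^{-1/2}\big)\le1-\alpha-4c\delta_k,$$
where $c\in(0,1)$ depends only on $\alpha$.

We now make three choices, in order.

1. Choose an integer $A_k\ge1$ such that the right side of (3.13) is at most $1-\alpha-3c\delta_k$ for $u\ge A_k$.
2. Choose an integer $B_k$ with $\log(B_k/A_k)\ge\Xi(c\delta_{k+1})$.
3. Choose $L_k$ so large that $L_k\ge B_jL_j/c$ for all $j<k$, and $\hat p_n^{(k)}\le1-\alpha-2c\delta_k$ for $A_kL_k\le n\le B_kL_k$.

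The probability that a component beyond the $k$th leaves $0$ by time $B_kL_k$ is at most $B_kL_k\sum_{j>k}\delta_j/L_j\le c\delta_k$. Therefore
$$\hat p_n\le1-\alpha-c\delta_k\qquad\text{for }A_kL_k\le n\le B_kL_k.$$
If $c\delta_{k+1}<\varepsilon\le c\delta_k$, these run lengths contribute at least $\log(B_k/A_k)\ge\Xi(\varepsilon)$ to the sum in the theorem. The last assertion follows by taking $\Xi(\varepsilon)=\varepsilon^{-2}$. ∎

## Appendix: Gaussian smoothing of the cone

*Proof of Lemma 3.1.* Let $d=\min(3,|\mathsf I|)$, and let $\bar a_l$ be the $\rho$-weighted average of $a_k$ over $I_l$. For $0\le i\le d$, put
$$b_i=\frac1{r\sqrt{\lambda_i}}\sum_{l=1}^r\Psi_i(l/r)\,\bar a_l.$$
We have $e_i=\lambda_i^{-1/2}\int\Psi_ia$ and $\|\bar a_l-a(l/r)\|\lesssim r^{-1/2}$. So $r$ can be chosen to make each $\|b_i-e_i\|$ smaller than any given constant, uniformly in $n\ge r$ and $\rho$. We take that constant small in terms of $t$.

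By the Cauchy–Schwarz inequality and regularity, for every $y\in\mathbb H$,
$$\sum_{i=0}^d\langle b_i,y\rangle^2\lesssim\sum_l\langle\bar a_l,y\rangle^2\le\kappa^{-1}\mathbb E\langle\Gamma_\rho,y\rangle^2.$$
Hence, for a constant $\beta>0$, $\Gamma_\rho$ has the law of $\beta\sum_{i=0}^dg_ib_i+\Gamma^*$, where $\Gamma^*$ is an independent centered Gaussian vector. The vector $Z$ has such a decomposition with $b_i=e_i$.

The functions $y_0\pm t\|y'\|$ are Lipschitz and increase at rate at least $1/2$ in the direction $b_0$. Their zero sets cover $\partial\mathsf A$. Integrating over $g_0$ proves (iii).

By (3.1), $|\langle b_i,\dot a_k\rangle|\lesssim1/n$ and $\mathbb E\langle\Gamma_\rho,\dot a_k\rangle^2\lesssim n^{-2}$. Suppose first that $|\mathsf I|\le2$. Then the $b_i$ form a well-conditioned basis of $\mathbb H$, so the covariance of $\Gamma_\rho$ is bounded below. Differentiating its density gives (i). Also $\|\dot a_k\|\lesssim1/n$, which gives (ii).

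Suppose now that $d=3$. Define
$$[y,\tilde y]=y_0\tilde y_0-t^2\langle y',\tilde y'\rangle,\qquad b=\frac{b_0}{[b_0,b_0]^{1/2}},\qquad q(y)=[y,b]^2-[y,y].$$
The quadratic form $q$ is unchanged when a multiple of $b$ is added to $y$. Subtracting the multiple that removes the $e_0$-coordinate shows that
$$q(y)\ge t^2\Big\|y-\frac{y_0}{\langle b,e_0\rangle}b\Big\|^2.$$
In particular $q\ge0$, and $q(\sum_{i=1}^3s_ib_i)\ge t^2|s|^2/4$ for $s\in\mathbb R^3$.

Since $\mathsf A=\{y:|[y,b]|\le\sqrt{q(y)}\}$, integrating over $g_0$ gives
$$F_\rho(y)=\mathbb E\,f\big([Y,b],\sqrt{q(Y)}\big),\qquad Y=y+\beta\sum_{i=1}^3g_ib_i+\Gamma^*.$$
Here $f(u,v)=\mathbb P(|u+\beta[b_0,b_0]^{1/2}g_0|\le v)$ has bounded derivatives of all orders on $\{v\ge0\}$.

Given $\Gamma^*$, $q(Y)$ is at least a constant times the squared distance from $(g_1,g_2,g_3)$ to some point of $\mathbb R^3$. Thus $\sup_y\mathbb E\,q(Y)^{-5/4}\lesssim1$. For $1\le j\le3$, the $j$th derivative of $\sqrt{q+\epsilon}$ is $O(q^{(1-j)/2})$, uniformly in $\epsilon>0$. Replace $\sqrt q$ by $\sqrt{q+\epsilon}$, differentiate under the expectation, and let $\epsilon\to0$. By uniform integrability, the first three derivatives converge uniformly in $y$. This proves (i).

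The same differentiation gives
$$|\nabla F_\rho(y)\cdot\dot a_k|\lesssim|[\dot a_k,b]|+\mathbb E\,\frac{|[Y,b]|\,|[\dot a_k,b]|+|[Y,\dot a_k]|}{\sqrt{q(Y)}}.$$
As $\dot a_k\perp e_0$, we have $|[\dot a_k,b]|\lesssim1/n$ and $\|[Y,\dot a_k]\|_{L^2}\lesssim|\langle y,\dot a_k\rangle|+1/n$. Also $\|[Y,b]\|_{L^2}\lesssim1+\|y\|$. The Cauchy–Schwarz inequality now gives (ii). ∎
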